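# A Short Proof of the Nikaido-Isoda Estimate for the SQH Method in Differential Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the estimate of Calà Campana and Borzì on which the well-posedness of the sequential quadratic Hamiltonian scheme for two-player open-loop differential Nash games rests. The games considered have compact convex action sets, strategies that enter the dynamics linearly with state-independent coefficients, separable running costs, data of class $C^2$ in the state, and states that exist on the whole time interval. The proof consists of one integration by parts and a Taylor estimate at a critical point. The original requirements that the data be quadratic and strictly convex are not needed, and the constant in the estimate does not depend on the iterate.

**Keywords** Sequential quadratic Hamiltonian method · Differential Nash games · Nikaido-Isoda function · Cost increment formula

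**Mathematics Subject Classification (2010)** 49K15 · 49M05 · 49N70 · 91A23

## 1 Introduction

Successive approximations (SA) schemes compute optimal controls by maximising, at each time, the Hamilton-Pontryagin (HP) function of the Pontryagin maximum principle (PMP) along the current state and adjoint. They go back to the formula of L. I. Rozonoèr [13] for the increment of a cost functional and to the algorithm of I. A. Krylov and F. L. Chernous'ko [8]. Later, Y. Sakawa and Y. Shindo [14] stabilised the iteration by charging a quadratic price for changing the control. The sequential quadratic Hamiltonian (SQH) scheme of T. Breitenbach and A. Borzì [2] adapts the weight $\epsilon$ of this penalty and keeps the state frozen during the maximisation; see [1] for a monograph and [6] for a recent application.

F. Calà Campana and A. Borzì [4] carried the SQH scheme over to differential Nash games. They test a proposed update $\tilde u$ of the strategies $u^k$ by means of the function $\psi$ of H. Nikaido and K. Isoda [12]. Their main result [4, Proposition 3.2] states, for a class of separable games with strictly convex quadratic data, that

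$$\psi(\tilde u,u^k)\le-(\epsilon-\theta)\,\|\tilde u-u^k\|_{L^2}^2,$$

with $\theta$ independent of $\epsilon$. The feature that is absent in optimal control is that $\psi$ involves mixed pairs, in which one player has moved and the other has not. The proof in [4], which is the only one known to us, expands the costs about the states of these mixed pairs. The available adjoints do not solve the adjoint equations along those states. Two further rounds of expansions are therefore needed, and they produce cross terms that must be estimated.

The aim of this note is to show that these calculations can be avoided. We add to each player's cost the integral of that player's frozen HP function. The sum is constant up to an error $O(\|w-u^k\|_{L^2}^2)$ for every admissible pair $w$, mixed or not, and the result follows by subtraction.

The tools are classical. The estimate of the sum is a two-sided form of Rozonoèr's increment estimate [13]; a one-sided version for globally Lipschitz data is given in [9, Section 3.2]. We derive it from V. F. Krotov's representation of the cost with an auxiliary function that is linear in the state [7, 10]. It plays the role that the descent lemma has for proximal gradient methods, see [11], but we need neither derivatives of the reduced costs nor a stability estimate for the adjoints. Our contribution is the observation that this estimate, taken at the single base point $u^k$, settles the case of games.

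In Section 2, we describe the games and prove the bounds on states and adjoints that are quoted in [4] from [5]. Section 3 recalls the SQH scheme and contains the proof of the estimate. In Section 4, we compute $\theta$ for linear-quadratic (LQ) games. Some concluding remarks follow.

## 2 Nash Games in the PMP Framework

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,T]$. The strategies $u=(u_1,u_2)$ of the two players belong to

$$U_{ad}=\{u\in L^2(0,T;\mathbb R^m\times\mathbb R^m):\ u(t)\in K_{ad}^{(1)}\times K_{ad}^{(2)}\ \text{a.e.}\},$$

where $K_{ad}^{(1)},K_{ad}^{(2)}\subset\mathbb R^m$ are nonempty, compact and convex. The state $y=y(u)$, with values in $\mathbb R^n$, solves

$$y'(t)=f_0(t,y(t))+M(t)\,u(t),\qquad y(0)=y_0,\tag{1}$$

where $M(t)u=M_1(t)u_1+M_2(t)u_2$. Player $i\in\{1,2\}$ has the reduced cost

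$$\tilde J_i(u)=\int_0^T\ell_i(t,y(t),u(t))\,dt+g_i(y(T)),\qquad \ell_i(t,y,u)=\ell_i^0(t,y)+\ell_i^1(t,u_1)+\ell_i^2(t,u_2).\tag{2}$$

We make two assumptions.

**(A1)** For every $u\in U_{ad}$, problem (1) has a Carathéodory solution on $[0,T]$, and the functions $t\mapsto\ell_i^j(t,u_j(t))$, $i,j=1,2$, are integrable.

**(A2)** The matrix function $M$ is continuous. The functions $f_0$, $\ell_i^0$, $g_i$ and their first and second derivatives in $y$ are continuous in $(t,y)$.

This setting includes that of [4, Proposition 3.2]. Assumption (A1) only says that the game is defined, which is a standing hypothesis there. Moreover, in that proposition $M$ is continuous, and $f_0$, $\ell_i^0$, $g_i$ are continuous and polynomial of degree at most two in $y$. The coefficients of such a polynomial are fixed linear combinations of its values at finitely many points. Hence they are continuous in $t$, and (A2) holds.

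The HP function of player $i$ is

$$\mathcal H_i(t,y,u,p)=p\cdot\big(f_0(t,y)+M(t)u\big)-\ell_i(t,y,u).$$

The adjoint $p_i=p_i(u)$ is the $C^1$ solution of the linear problem

$$-p_i'=\big(\partial_yf_0(t,y)\big)^\top p_i-\partial_y\ell_i^0(t,y),\qquad p_i(T)=-\partial_yg_i(y(T)),\tag{3}$$

with $y=y(u)$. The Nikaido-Isoda function is

$$\psi(u,v)=\tilde J_1(u_1,u_2)-\tilde J_1(v_1,u_2)+\tilde J_2(u_1,u_2)-\tilde J_2(u_1,v_2).\tag{4}$$

A pair $u^*\in U_{ad}$ is a Nash equilibrium precisely when $\psi(u^*,v)\le0$ for all $v\in U_{ad}$.

The following standard bounds are used without proof in [4]. We prove them for completeness.

**Lemma 2.1** *Under (A1) and (A2), there are $B,L>0$ such that, for all $v,w\in U_{ad}$ and $i=1,2$,*

$$\|y(w)\|_\infty\le B,\qquad\|p_i(w)\|_\infty\le B,\qquad\|y(w)-y(v)\|_\infty\le L\,\|w-v\|.$$

*Proof* Let $(Sw)(t)=\int_0^tM(s)w(s)\,ds$, and let $\lambda_r$ be the maximum of $|\partial_yf_0|$ on $[0,T]\times\{|y|\le r\}$. If $|y(w)|$ and $|y(v)|$ do not exceed $r$ on $[0,t]$, then the integral form of (1) and Gronwall's inequality give

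$$|y(w)(t)-y(v)(t)|\le e^{\lambda_rT}\,\|Sw-Sv\|_\infty.\tag{5}$$

Suppose that $\|y(w^j)\|_\infty\to\infty$ for a sequence in $U_{ad}$. This set is closed, bounded and convex in $L^2$, so we may assume that $w^j\rightharpoonup v\in U_{ad}$. Then $Sw^j\to Sv$ point-wise, and also uniformly, since these functions have a common Lipschitz constant. Take $r=\|y(v)\|_\infty+1$ and, for large $j$, apply (5) at the first time when $|y(w^j)|=r$. The left-hand side is at least $1$ and the right-hand side tends to $0$, a contradiction.

Thus the states are uniformly bounded. So are the coefficients and data of (3), and hence, by Gronwall's inequality, the adjoints. The last claim follows from (5) with $r=B$, because $\|Sw-Sv\|_\infty\le\sqrt T\,\|M\|_\infty\|w-v\|$. □

## 3 The SQH Scheme and the Nikaido-Isoda Estimate

Let $u^k\in U_{ad}$ be the current iterate, and set $y^k=y(u^k)$ and $p_i^k=p_i(u^k)$. We denote the HP functions with frozen state and adjoint by

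$$H_i(t,u):=\mathcal H_i(t,y^k(t),u,p_i^k(t)).$$

For $\epsilon>0$, their augmented versions are $\mathcal K_\epsilon^{(i)}(t,u):=H_i(t,u)-\epsilon\,|u-u^k(t)|^2$. An SQH update is a pair $\tilde u\in U_{ad}$ such that, for almost all $t$,

$$\tilde u_1(t)\in\operatorname*{arg\,max}_{v_1\in K_{ad}^{(1)}}\mathcal K_\epsilon^{(1)}(t,v_1,\tilde u_2(t)),\qquad \tilde u_2(t)\in\operatorname*{arg\,max}_{v_2\in K_{ad}^{(2)}}\mathcal K_\epsilon^{(2)}(t,\tilde u_1(t),v_2).\tag{6}$$

The solvability of this finite-dimensional game for convex action costs is discussed in [3, 4]. As in [4, Proposition 3.2], our statements concern an update that has been generated. The scheme of [4] can be summarised as follows.

**Algorithm 1** (SQH scheme). The input consists of $u^0\in U_{ad}$, positive numbers $\epsilon,\xi,\kappa,\Psi^0$, and factors $0<\zeta<1<\sigma$. Start with $k=0$.

1. Determine $y^k$, $p_1^k$, $p_2^k$ and a solution $\tilde u$ of (6).
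2. Evaluate $\tau=\|\tilde u-u^k\|^2$ and $\psi(\tilde u,u^k)$.
3. If $\psi(\tilde u,u^k)\le-\xi\tau$ and $|\psi(\tilde u,u^k)|\le\Psi^k$, accept the update: put $u^{k+1}=\tilde u$ and $\Psi^{k+1}=|\psi(\tilde u,u^k)|$, replace $\epsilon$ by $\zeta\epsilon$, and increase $k$ by one. Otherwise, replace $\epsilon$ by $\sigma\epsilon$.
4. Stop if $\tau<\kappa$. Otherwise, return to Step 1.

The next result contains [4, Proposition 3.2].

**Proposition 3.1** *Consider the game (1)–(2) under (A1) and (A2). There is $\theta>0$, depending only on the data of the game, with the following property. If $u^k\in U_{ad}$, $\epsilon>0$, and $\tilde u\in U_{ad}$ satisfies (6), then $\delta u=\tilde u-u^k$ satisfies*

$$\psi(\tilde u,u^k)\le-(\epsilon-\theta)\,\|\delta u\|^2.\tag{7}$$

*In particular, $\psi(\tilde u,u^k)\le0$ whenever $\epsilon>\theta$.*

*Proof* For $w\in U_{ad}$, define

$$R_i(w):=\tilde J_i(w)+\int_0^TH_i(t,w(t))\,dt.$$

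Fix $i$, and write $y=y(w)$ and $p=p_i^k$. The action costs $\ell_i^1$, $\ell_i^2$ cancel in $R_i$. Substituting $Mw=y'-f_0(t,y)$ and integrating $p\cdot y'$ by parts, we obtain

$$\begin{aligned}R_i(w)&=c+\int_0^T\big(\ell_i^0(t,y)+p\cdot Mw\big)\,dt+g_i(y(T))\\&=c-p(0)\cdot y_0+\int_0^TF(t,y(t))\,dt+G(y(T)),\end{aligned}$$

where $c$ does not depend on $w$ and

$$F(t,x):=\ell_i^0(t,x)-p(t)\cdot f_0(t,x)-p'(t)\cdot x,\qquad G(x):=g_i(x)+p(T)\cdot x.$$

The adjoint problem (3) says exactly that $y^k(t)$ is a critical point of $F(t,\cdot)$ and that $y^k(T)$ is a critical point of $G$. The Hessians of these functions do not involve $p'$. By (A2) and $\|p\|_\infty\le B$, they are bounded on the ball $|x|\le B$ by a constant $\Lambda>0$ independent of $t$, $i$ and $u^k$. Taylor's theorem and Lemma 2.1 therefore give

$$|R_i(w)-R_i(u^k)|\le\tfrac12\Lambda(T+1)\,\|y-y^k\|_\infty^2\le C\,\|w-u^k\|^2,\tag{8}$$

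with $C=\frac12\Lambda(T+1)L^2$.

Now let $w^1=(u_1^k,\tilde u_2)$ and $w^2=(\tilde u_1,u_2^k)$ be the mixed pairs. Comparing $\tilde u_i(t)$ with the competitor $u_i^k(t)$ in (6), as in [4], we find

$$D_i(t):=H_i(t,\tilde u(t))-H_i(t,w^i(t))\ge\epsilon\,|\delta u_i(t)|^2\quad\text{a.e.}\tag{9}$$

By (4) and the definition of $R_i$,

$$\psi(\tilde u,u^k)=\sum_{i=1}^2\big(R_i(\tilde u)-R_i(w^i)\big)-\int_0^T(D_1+D_2)\,dt.\tag{10}$$

Each of $\tilde u$, $w^1$, $w^2$ lies within distance $\|\delta u\|$ of $u^k$. Hence, by (8), the sum is at most $4C\|\delta u\|^2$ in absolute value. By (9), the integral is at least $\epsilon\|\delta u\|^2$. This proves (7) with $\theta=4C$. □

Consequently, the first test in Step 3 is passed as soon as $\epsilon\ge\theta+\xi$. The second test is not part of [4, Proposition 3.2] and is discussed separately there. For Lipschitz action costs, it can also be read off from (10).

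**Corollary 3.2** *In the setting of Proposition 3.1, suppose in addition that $\ell_i^i(t,\cdot)$ is Lipschitz on $K_{ad}^{(i)}$, uniformly in $t$, for $i=1,2$. If $\Psi^k>0$, then for all sufficiently large $\epsilon$ every solution $\tilde u\in U_{ad}$ of (6) passes both tests in Step 3.*

*Proof* Since $M$ and $p_i^k$ are bounded, $H_i$ is Lipschitz in $u_i$ with a constant $\mu$ independent of $t$, $i$ and the other player's action. By (9), we have $\epsilon|\delta u_i|^2\le D_i\le\mu|\delta u_i|$. It follows that $|\delta u_i|\le\mu/\epsilon$ and $0\le D_i\le\mu^2/\epsilon$ almost everywhere. Then (10) gives

$$|\psi(\tilde u,u^k)|\le2T\mu^2\Big(\frac{\theta}{\epsilon^2}+\frac1\epsilon\Big),$$

which is below $\Psi^k$ for large $\epsilon$. The first test follows from (7). □

## 4 Linear-Quadratic Games

We illustrate the proof on the test problems of [4, Section 4]. In these problems $f_0(t,y)=Ay$, the matrices $A$ and $M$ are constant, and

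$$\ell_i^0(t,y)=\frac{\alpha_i}2\,|y-\bar y^i(t)|^2,\qquad g_i(y)=\frac{\gamma_i}2\,|y-\bar y^i(T)|^2,$$

with $\alpha_i>0$, $\gamma_i\ge0$ and continuous targets $\bar y^i$, possibly zero. Two of the problems have $L^1$ action costs. These violate the smoothness hypothesis of [4, Proposition 3.2], but they are covered by Proposition 3.1 and Corollary 3.2.

Here the Hessians of $F$ and $G$ are $\alpha_iI$ and $\gamma_iI$, so that

$$R_i(w)-R_i(u^k)=\frac{\alpha_i}2\,\|y(w)-y^k\|^2+\frac{\gamma_i}2\,|y(w)(T)-y^k(T)|^2\ge0.$$

Thus $R_i(\tilde u)-R_i(w^i)\le R_i(\tilde u)-R_i(u^k)$ in (10). By (5), we may take $L=\sqrt T\,|M|\,e^{|A|T}$, and (7) holds with

$$\theta=\tfrac12\,T\,|M|^2e^{2|A|T}\big((\alpha_1+\alpha_2)T+\gamma_1+\gamma_2\big).\tag{11}$$

This calculation uses no bound on states or adjoints, so it also applies to unconstrained $L^2$ strategies with integrable action costs. In the first three experiments of [4], one has $T=0.2$, $|A|=2$, $|M|^2=(11+\sqrt{17})/2$, $\alpha_1+\alpha_2=11$ and $\gamma_1=\gamma_2=0$. Formula (11) then gives $\theta<3.71$.

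## 5 Conclusion

The Nikaido-Isoda estimate for the SQH scheme was proved for games of the form (1)–(2) under (A1) and (A2), a class that contains the one treated in [4]. Reading the adjoint problem as a critical point condition gives a single estimate that is valid for all admissible pairs, so that the mixed pairs need no separate treatment. The results concern the acceptance of individual updates, and no claim is made about convergence of the iterates to a Nash equilibrium.
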